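\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bB}{\mathbb{B}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}_\sigma}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{Over-parameterized Shallow ReLU Networks Learn Linear Functions Slowly:
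Exact Rates for Finite Teachers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is shown that norm-regularized least squares over wide shallow ReLU networks can be polynomially slower than the parametric rate when the regression function is a fixed network with two neurons. For uniform inputs on the unit ball of $\bR^d$ and the target $x_1$, the smallest squared error along the whole regularization path has exact order $n^{-(d+3)(d+5)/(2d^2+9d+15)}$. For input densities that vanish to high order at the boundary, the exponent approaches $(d+3)/(2d+3)$. Hence the rate that Yang and Zhou proved for the entire variation ball cannot be improved by any power of $n$, even for one linear function. More generally, apart from one borderline configuration, we divide all finite networks into four explicit types. The first is learned at a nearly parametric rate. For the other three we find the exact nonparametric rates, with no logarithmic gap. An unpenalized skip connection removes the slow rates. As a byproduct, we compute the variation norm of every finite network, which answers a question of Yang and Zhou.
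\end{abstract}

\section{Introduction}

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a pair $(X,Y)$, where $X$ has law $\mu$ on the unit ball $\bB^d$, and that we wish to recover $h(x)=\bE[Y|X=x]$. A shallow ReLU network of width $N$ is a function
\[
f_\theta(x)=\sum_{i=1}^N a_i\sigma(w_i\cdot x+b_i),\qquad \sigma(t)=\max\{t,0\}.
\]
When $N>n$, it is fitted by controlling $\kappa(\theta)=\sum_i|a_i|\,|(w_i,b_i)|$, where $|\cdot|$ is the Euclidean norm. With $\cL_n(f)=\frac1n\sum_i(f(X_i)-Y_i)^2$, one solves
\begin{equation}\label{finite}
\min_{\kappa(\theta)\le M}\cL_n(f_\theta)\qquad\text{or}\qquad \min_\theta\ \cL_n(f_\theta)+\lambda\kappa(\theta).
\end{equation}
The second problem is equivalent to weight decay on all parameters \citep{NTS}.

\citet{YZ} proved that, for every $\mu$ and every $h$ in the unit ball of the variation space, both estimators, suitably tuned and truncated, have squared error $O(n^{-\rho_*}\log n)$ however large the width is. Here
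\[
\rho_*=\frac{d+3}{2d+3}.
\]
This exponent is minimax optimal \citep{PN}. But minimax lower bounds use targets whose complexity grows with $n$, and they leave open how much the estimators (\ref{finite}) gain on simple targets. The basic test is a \emph{finite teacher}, that is, a regression function which is itself a fixed network. Least squares over a bounded class of fixed width that contains the teacher has error $O(n^{-1}\log n)$. Since $\kappa$ is an $\ell^1$ penalty, results on trend filtering \citep{GLCS} and on noiseless teacher recovery \citep{AS} suggest that wide networks should do about as well.

We show that they need not, and we determine the correct rates. To a finite teacher we attach an explicit index $m\ge0$; one borderline configuration is left out. If $m>0$, the best squared error that (\ref{finite}) attains in the over-parameterized regime has exact order $n^{-\rho}$, where
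\begin{equation}\label{rho}
\rho=\frac{d+3}{2d+3-\frac{2d}{m+2}}.
\end{equation}
The lower bound holds simultaneously for all $\lambda>0$, so it covers tuning that depends on the data and on $h$. For uniform $\mu$, the four types of teachers are represented by the following functions.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{cccc}
\hline
type & teacher & index $m$ & best squared error\\
\hline
I & $\sigma(x_1)$ & $0$ & $\lesssim n^{-1}\log^2n$\\
II & $1+\sigma(x_1)$ & $1/2$ & $\asymp n^{-5(d+3)/(6d+15)}$\\
III & $1+|x_1|$ & $1$ & $\asymp n^{-3(d+3)/(4d+9)}$\\
IV & $x_1$ & $(d+1)/2$ & $\asymp n^{-(d+3)(d+5)/(2d^2+9d+15)}$\\
\hline
\end{tabular}
\end{center}
The last exponent tends to $1/2$ as $d\to\infty$. If the density of $\mu$ vanishes to order $\beta$ at the boundary, the index of $x_1$ increases by $\beta$, and $\rho\to\rho_*$ as $\beta\to\infty$. A single linear function is therefore essentially as hard for these estimators as the whole variation ball.

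The cause is the price of the affine part. A cheapest representation of $x_1$ on $\bB^d$ is $\frac12\sigma(1+x_1)-\frac12\sigma(1-x_1)$. Lowering both biases to $1-t$ saves norm of order $t$, at a squared error of only $t^{(d+5)/2}$ under the uniform law. Least squares spends the saved norm on fitting noise. Our main technical result shows that this accounts for the full error: near a finite teacher, the local complexity is that of a variation ball whose radius is the norm that can be saved.

Section \ref{sec:norm} computes the variation norm of a finite network and defines the index. Section \ref{sec:reg} derives the rates. Section \ref{sec:disc} discusses related work and limitations, and Section \ref{sec:proofs} contains the remaining proofs.

\section{The Variation Norm of Finite Networks}\label{sec:norm}

Throughout, $\mu$ has a density $\pi(x)\asymp(1-|x|)^\beta$ on $\bB^d$ for some $\beta\ge0$, and $\|\cdot\|$ is the norm of $L^2(\mu)$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on $d$ and on the law of $(X,Y)$, including $h$, but not on $n$.

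For $u=(w,b)\in\bR^{d+1}$, put $\ell_u(x)=w\cdot x+b$ and $\sigma_u=\sigma\circ\ell_u$. A signed measure $\nu$ on the unit sphere $\bS^d$ defines the function $f_\nu=\int\sigma_u\,d\nu(u)$ on $\bB^d$. These functions form the variation space $\cF$, with norm
\[
\gamma(f)=\min\{|\nu|(\bS^d):f=f_\nu\}
\]
and balls $\cF(M)=\{f:\gamma(f)\le M\}$ \citep{Bach,YZ}. Taking the infimum over finitely supported $\nu$ only gives a norm $\kappa(f)\ge\gamma(f)$ on finite networks. \citet[Section 2]{YZ} left open whether the two norms coincide.

The neuron $\sigma_u$ is not affine on $\bB^d$ exactly when $u\in S_0=\{(w,b)\in\bS^d:|b|<|w|\}$. Since $2\sigma(t)=|t|+t$, every finite network can be written as
\begin{equation}\label{canon}
h=\frac12\sum_{k=1}^Kc_k|\ell_{v_k}|+\ell_z,\qquad c_k\ne0,\quad v_k\in S_0,\quad v_j\neq\pm v_k\ (j\ne k),
\end{equation}
uniquely up to the order and signs of the $v_k$. For $\tau\in[-1,1]^K$ let $\zeta(\tau)=\frac12\sum_k\tau_kc_kv_k$, and let $Z$ be the convex set of all these vectors. For every $\tau$,
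\begin{equation}\label{split}
h=\sum_{k=1}^Kc_k\Big(\frac{1+\tau_k}2\sigma_{v_k}+\frac{1-\tau_k}2\sigma_{-v_k}\Big)+\ell_{z-\zeta(\tau)}.
\end{equation}
Thus the part of $z$ that lies in $Z$ comes at no extra cost. The rest is paid for by the norm $A(w,b)=\max\{|(w,b)|,\sqrt2|w|\}$.

\begin{theorem}\label{thm:norm}
For every finite network (\ref{canon}),
\[
\gamma(h)=\kappa(h)=\sum_{k=1}^K|c_k|+\min_{\zeta\in Z}A(z-\zeta).
\]
\end{theorem}

The proof is in Subsection \ref{sec:pfnorm}.

\begin{remark}
By \citet[Theorem 1]{YZ}, a network $f$ of width $N$ has a parameterization of width $N$ with $\kappa(\theta)\le3\kappa(f)$. The constant $3$ is optimal for $d\ge2$. Take distinct $v,v'\in\bS^d$ with zero bias and $|v-v'|\le\delta<1$, and let
\[
f=(1+\delta)\sigma_v-\sigma_{-v}-\sigma_{v'}=\delta\sigma_v-\sigma_{-v'}+\ell_{v-v'}.
\]
Then $\kappa(f)\le1+3\delta$ and $z=(1+\delta/2)v-v'/2$. A representation of width three has a neuron on $\pm v$ and one on $\pm v'$. The third cannot create a new kink. If it is affine, comparing affine parts shows that it has zero bias, so it vanishes. The coefficient of $v$ in $z$ therefore forces a second neuron on $\pm v$, and then $\kappa(\theta)=3+\delta$.
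\end{remark}

The rates are governed by the \emph{residual} $e=(w_e,b_e)$ of $h$, defined as $z$ minus its Euclidean projection on $Z$. Let $\cO=\{\tau\in[-1,1]^K:\zeta(\tau)=z-e\}$. Optimality of the projection gives $\tau_k=\sgn(c_k\,e\cdot v_k)$ whenever $\tau\in\cO$ and $e\cdot v_k\ne0$.

\begin{definition}[Type and index]
We call $h$ \emph{tangent} if $|b_e|=|w_e|>0$. Any other finite network has exactly one of the following types.
\begin{itemize}
\item Type I, $m=0$: either $e=0$, or $|b_e|>|w_e|$ and $e\cdot v_k\ne0$ for all $k$.
\item Type II, $m=1/2$: $|b_e|>|w_e|$, $\cO\subseteq\{-1,1\}^K$, and $e\cdot v_k=0$ for some $k$.
\item Type III, $m=1$: $|b_e|>|w_e|$ and $\cO\not\subseteq\{-1,1\}^K$.
\item Type IV, $m=\beta+(d+1)/2$: $|b_e|<|w_e|$, that is, $\ell_e$ changes sign on $\bB^d$.
\end{itemize}
\end{definition}

Type IV occurs on an open set of parameters, for example around those of $\sigma(2+x_1)-\sigma(2-x_1)$. The index measures how much norm can be saved at a given error.

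\begin{theorem}\label{thm:mod}
Let $h$ be a non-tangent finite network of index $m$. There are $C_0,r_0>0$ such that the following statements hold for $0<r\le r_0$ and $t=r^{2/(m+2)}$.
\begin{enumerate}
\item[(1)] Every $f\in\cF$ with $\|f-h\|\le r$ satisfies $T_r(f):=\gamma(f)-\gamma(h)+C_0t\ge t$.
\item[(2)] If $m>0$, some finite network $h_r$ satisfies $\|h_r-h\|\lesssim r$ and $\gamma(h_r)\le\gamma(h)-C_0t$.
\end{enumerate}
\end{theorem}

We prove this in Subsection \ref{sec:pfmod}.

\section{Nonparametric Regression}\label{sec:reg}

From now on $h$ is a finite network, $|Y|\le B$, and $\Var(Y|X)\ge\varsigma^2>0$. Put $\eta_i=Y_i-h(X_i)$, so that $|\eta_i|\le2B$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|_n$ for the inner product and norm of the empirical measure $\mu_n$, and $\cT_B$ for truncation to $[-B,B]$. ``With high probability'' means with probability tending to one. We also set $p=2d/(d+3)$, so that $p<2$ and $\rho_*=2/(2+p)$.

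By Carath\'eodory's theorem, the sample values of any $f\in\cF$ are reproduced by a network of width $n+1$ with $\kappa(\theta)\le\gamma(f)$. Hence, for $N>n$, every solution of (\ref{finite}) solves the corresponding convex problem
\begin{gather}
\min_{f\in\cF(M)}\cL_n(f),\label{con}\\
\min_{f\in\cF}\ \cL_n(f)+\lambda\gamma(f).\label{pen}
\end{gather}
Our results concern all solutions of these problems, so they apply to every width $N>n$.

\subsection{Least Squares}

Some bound on $M$ is needed, because for very large $M$ the solutions of (\ref{con}) include $h$ plus arbitrarily thin spikes. We allow every $M$ up to
\[
\overline M_n=n^{\frac12+\frac{1+\rho_*}{d}},
\]
which is more than enough to interpolate the data (Lemma \ref{lem:fit}).

\begin{theorem}\label{thm:lower}
Let $h$ be of type II, III or IV, and let $\rho$ be given by (\ref{rho}). There is $c>0$ such that, with high probability,
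\[
\|\widehat f-h\|^2\ge\|\cT_B\widehat f-h\|^2\ge c\,n^{-\rho}
\]
holds simultaneously for all solutions $\widehat f$ of (\ref{con}) with $M\le\overline M_n$, all solutions of (\ref{pen}) with $\lambda>0$, and all interpolants of minimal norm.
\end{theorem}

Theorem \ref{thm:upper} below shows that this order is attained. Taking $\beta$ large gives the following consequence for the distribution-free bounds of \citet{YZ}.

\begin{corollary}
Let $h(x)=x_1/\sqrt2\in\cF(1)$ and $\varepsilon>0$. There is a fixed input density, proportional to $(1-|x|^2)^\beta$, under which all estimators in Theorem \ref{thm:lower} have squared error at least $n^{-\frac{d+3}{2d+3}-\varepsilon}$ with high probability.
\end{corollary}

The main tool for both the lower and the upper bound is a complexity estimate localized at $h$.

\begin{theorem}\label{thm:local}
Let $h$ be non-tangent. Let $r\in[\sqrt{\log n/n},r_0]$ and $H\ge\log^2n$ be deterministic sequences. With high probability, every $f\in\cF(\gamma(h)+1)$ with $\|f-h\|\le r$ satisfies
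\[
|\ip{\eta}{f-h}|\le\frac{C}{\sqrt n}\Big(r\sqrt H+T_r(f)\,H^{-\frac3{2d}}\Big),
\]
where $C$ does not depend on the two sequences.
\end{theorem}

Balancing the two terms gives $r^{\frac3{d+3}}T_r(f)^{\frac d{d+3}}/\sqrt n$. This has the form of the bound (\ref{YZ2}) of Yang and Zhou, with the radius $M$ replaced by $T_r(f)$, which may tend to zero. We also need three lemmas. They compare the two $L^2$ norms, describe how well a network can fit noise, and rule out large $M$.

\begin{lemma}\label{lem:comp}
Let $B'>0$ be fixed and $1\le M\lesssim\overline M_n$. With probability at least $1-1/n$, every $g\in\cT_{B'}\cF(M)$ satisfies
\[
\|g\|_n^2\lesssim\|g\|^2+\frac{M^p\log n}n,\qquad \|g\|^2\lesssim\|g\|_n^2+\frac{M^p\log n}n .
\]
\end{lemma}

For bounded $M$, we can choose $B'$ so that the truncation has no effect.

\begin{lemma}\label{lem:fit}
\textnormal{(1)} Let $1\le H\le n$. With probability at least $1-C/H$, there is $\phi\in\cF$ with $|\phi|\le1$, $\gamma(\phi)\lesssim H^{1/p}$ and $\ip\eta\phi\ge c_1\sqrt{H/n}$.

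\textnormal{(2)} With high probability, some $f\in\cF(\overline M_n)$ interpolates the data.
\end{lemma}

\begin{lemma}\label{lem:large}
Fix $\rho>\rho_*$. With high probability, every solution $\widehat f$ of (\ref{con}) with $\gamma(h)+1\le M\le\overline M_n$ satisfies $\|\cT_B\widehat f-h\|^2>n^{-\rho}$.
\end{lemma}

These four results are proved in Subsections \ref{sec:pflocal}--\ref{sec:pflarge}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Step 1.} We reduce to bounded $M$. A solution $\widehat f$ of (\ref{pen}), or a minimal norm interpolant, solves (\ref{con}) with $M=\gamma(\widehat f)$. Its norm is at most that of any interpolant, hence at most $\overline M_n$ by Lemma \ref{lem:fit}(2). Since $\rho_*<\rho<1$, Lemma \ref{lem:large} leaves only the solutions of (\ref{con}) with $M\le\gamma(h)+1$. We have $h^2\le B^2-\varsigma^2$, and every $f$ satisfies
\begin{equation}\label{trunc}
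|f-h|\ge|\cT_Bf-h|\ge\min\{|f-h|,\,B-\|h\|_\infty\}.
\end{equation}
The remaining solutions are uniformly bounded, so $\|\cT_B\widehat f-h\|\asymp\|\widehat f-h\|$ for them.

\textbf{Step 2.} We build a competitor. Let $r=\varepsilon n^{-\rho/2}$ with $\varepsilon\in(0,1)$ fixed; the constants below do not depend on $\varepsilon$. Suppose that $g=\widehat f-h$ satisfies $\|g\|\le r$. Put $T=T_r(\widehat f)$ and $g'=h_r-h$, with $h_r$ from Theorem \ref{thm:mod}. Lemma \ref{lem:comp} gives $\|g\|_n+\|g'\|_n\le C'r$. Since $g'$ is deterministic and $nr^2\to\infty$, Chebyshev's inequality gives $|\ip\eta{g'}|\le r^2$ with high probability.

Define $H\asymp nr^2$ by $c_1\sqrt{H/n}=2C'r$, and take $\phi$ from Lemma \ref{lem:fit}(1). Let $a=cTH^{-1/p}$, with $c$ so small that $\gamma(a\phi)\le T$. Then $\gamma(h_r+a\phi)\le\gamma(\widehat f)$, so $h_r+a\phi$ is feasible in (\ref{con}).

\textbf{Step 3.} The first-order optimality condition is $\ip{\eta-g}{g'+a\phi-g}\le0$. Since $\ip{\eta-g}\phi\ge\frac12c_1\sqrt{H/n}$ and $\frac1p=\frac12+\frac3{2d}$, it yields
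\[
TH^{-\frac3{2d}}n^{-\frac12}\lesssim|\ip\eta g|+r^2 .
\]
Apply Theorem \ref{thm:local} with a sufficiently large constant multiple of $H$. The term containing $T$ can then be absorbed on the left, and we get $TH^{-3/(2d)}n^{-1/2}\lesssim r^2$. By Theorem \ref{thm:mod}(1), $T\ge r^{2/(m+2)}$, so
\[
r^{\,2+\frac3d-\frac2{m+2}}\gtrsim n^{-\frac{d+3}{2d}}.
\]
By (\ref{rho}), this says that $r^2\gtrsim n^{-\rho}$, which is false for small $\varepsilon$. None of the events used depends on $M$ or on $\widehat f$.
\end{proof}

\subsection{Regularized Least Squares}

Put $r_n=n^{-\rho/2}$ if $m>0$, and $r_n=n^{-1/2}\log n$ if $m=0$.

\begin{theorem}\label{thm:upper}
Let $h$ be non-tangent, and let $\lambda=c_\lambda r_n^{2-2/(m+2)}$ with a sufficiently large constant $c_\lambda$. With high probability, every solution of (\ref{pen}), and every solution of (\ref{con}) with $M=\gamma(h)$, satisfies $\|\widehat f-h\|^2\lesssim r_n^2$.
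\end{theorem}

\begin{proof}
These solutions and $h$ belong to the convex set
\[
\mathcal S=\{f\in\cF:\|f-h\|_n^2+\lambda(\gamma(f)-\gamma(h))\le2\ip\eta{f-h}\}.
\]
Let $r=ar_n$ with a constant $a\ge1$, and let $H=nr_n^2$. Then $H^{-3/(2d)}n^{-1/2}\le\lambda/c_\lambda$. Suppose that $f\in\mathcal S$ satisfies
\begin{equation}\label{trap}
\|f-h\|\le r,\qquad\gamma(f)\le\gamma(h)+1 .
\end{equation}
For large $c_\lambda$, Theorem \ref{thm:local} gives $2\ip\eta{f-h}\le Car_n^2+\lambda T_r(f)/2$. Therefore
\[
\|f-h\|_n^2+\frac\lambda2T_r(f)\le Car_n^2+\lambda C_0r^{\frac2{m+2}}\lesssim ar_n^2,
\]
with a constant independent of $a$. Both terms on the left are nonnegative. It follows that $\gamma(f)-\gamma(h)\le T_r(f)=o(1)$ and, by Lemma \ref{lem:comp}, that $\|f-h\|^2\lesssim ar_n^2$. So both inequalities in (\ref{trap}) are strict once $a$ and $n$ are large. By continuity, no segment in $\mathcal S$ starting from $h$ can leave the region (\ref{trap}).
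\end{proof}

Adding an unpenalized skip connection $\ell_u$ to the network replaces $\gamma$ in (\ref{pen}) by the seminorm $\gamma_0(f)=\min_u\gamma(f-\ell_u)$. This removes all three slow rates.

\begin{corollary}\label{cor:skip}
Let $h$ be any finite network, and let $\lambda=c_\lambda n^{-1/2}\log n$ with $c_\lambda$ sufficiently large. With high probability, every minimizer of $\cL_n+\lambda\gamma_0$ satisfies $\|\widehat f-h\|^2\lesssim n^{-1}\log^2n$.
\end{corollary}

\begin{proof}
The network $h_0=h-\ell_z$ has residual zero, and $\gamma_0(h)=\gamma(h_0)$ by Theorem \ref{thm:norm}. For $f\in\cF$, write $f-h=f_\nu+\ell_u-h_0$ with $|\nu|(\bS^d)=\gamma_0(f)$. The extra term $\ell_u$ does not affect the proofs of Theorems \ref{thm:mod}(1) and \ref{thm:local} for $h_0$. Indeed, when the residual is zero, Lemma \ref{lem:loc} uses only the functionals $\Psi_s$, which vanish on affine functions, and the space $\cV$ of Subsection \ref{sec:pflocal} contains $\ell_u$. Moreover, $\|f-h\|\le1$ and $\gamma_0(f)\le\gamma_0(h)+1$ force $|u|\lesssim1$, so Lemma \ref{lem:comp} applies to $f-h$. Both theorems thus hold with $m=0$ and $\gamma_0$ in place of $\gamma$, and the proof of Theorem \ref{thm:upper} applies.
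\end{proof}

\section{Discussions and Related Works}\label{sec:disc}

\textit{Finite teachers and dual certificates.} Fast rates for total variation penalties usually come from a dual certificate, as in sparse deconvolution \citep{CF,DP}. \citet{AS} built one for positive orthogonal ReLU teachers with noiseless data on the sphere, and \citet{DBC} used certificates to study sparsity for finite data sets. For univariate trend filtering, where polynomials are not penalized, \citet{GLCS} proved nearly parametric rates at splines. Our type I and Corollary \ref{cor:skip} are results of this kind. The main point of the present paper is that they do not extend to all teachers. By Theorem \ref{thm:mod}(2), teachers of the other three types have no certificate in $L^2(\mu)$. We work instead with approximate certificates of growing norm, an idea known in inverse problems as an approximate source condition \citep{Hof}.

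\textit{Slow rates for $\ell^1$ penalties.} The Lasso can have slow prediction rates for sparse vectors under correlated designs that are constructed for each $n$ \citep{DHL,ZWJ}. \citet{Bel} derived lower bounds for convex penalties from the fitting of noise at small $\lambda$ and from bias at large $\lambda$. The same tension is behind Theorem \ref{thm:lower}. Here, however, the teacher and the input law are fixed, the dictionary is that of an ordinary network, and the bounds are matched up to constants. To our knowledge, the exponents (\ref{rho}) for $m>0$ are new, both as lower and as upper bounds.

\textit{Representation costs and skip connections.} Exact costs on the real line were found by \citet{SESS} and, with penalized biases, by \citet{BF}. The splitting into absolute values and an affine part is used by \citet{OWSS}. Theorem \ref{thm:norm} sharpens the two-sided estimate of \citet{YZ} on the ball to an identity. Much of this literature adds a free skip connection, which is commonly believed not to change the nature of the results \citep[Section 2.1]{BF}. For univariate classification, \citet{Dra} show that the minimizers are indeed unaffected. In regression, Theorem \ref{thm:lower} and Corollary \ref{cor:skip} show that it can change the risk by a power of $n$.

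\textit{Limitations.} We have not determined the rates for tangent teachers without a skip connection, and further exponents may occur there. The factor $\log^2n$ for type I is probably not sharp. Our lower bound is for global minimizers and $N>n$, and it does not describe how the risk grows with the width below $n$.

\section{Proofs}\label{sec:proofs}

We write $\epsilon_k=\sgn c_k$, $D_k(u)=\min_\pm|u\pm v_k|$ and $D(u)=\min_kD_k(u)$, with $D=\infty$ if $K=0$.

\subsection{Proof of Theorem \ref{thm:norm}}\label{sec:pfnorm}

\textbf{Upper bound.} Let $u=(w,b)$ and $0<q\le1$. If $|b|\ge q|w|$, consider the neuron $\sgn(b)\sigma_{\sgn(b)u}$. Otherwise write $b=(2a-1)q|w|$ with $0<a<1$, and consider $a\sigma_{(w,q|w|)}-(1-a)\sigma_{(-w,q|w|)}$. In both cases the network has cost
\begin{equation}\label{Aq}
A_q(u)=\max\{|u|,\sqrt{1+q^2}\,|w|\}.
\end{equation}
It equals $\ell_u$ where $|w\cdot x|\le q|w|$, and differs from $\ell_u$ by at most $(1-q)|w|$ on $\bB^d$. Using it with $q=1$ in (\ref{split}) bounds $\kappa(h)$ by the right-hand side in the theorem.

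The dual ball $\cY$ of $A$ is the convex hull of the unit ball and $\{(w,0):|w|\le\sqrt2\}$. Its elements have the form
\begin{equation}\label{y}
y=\vartheta(\sqrt2\omega,0)+(1-\vartheta)y',\qquad|\omega|=1,\quad|y'|\le1,\quad0\le\vartheta\le1 .
\end{equation}
By the minimax theorem, the right-hand side in the theorem equals $\max_{\cY}Q$, where
\[
Q(y)=y\cdot z+\sum_k|c_k|\Big(1-\frac12|y\cdot v_k|\Big).
\]
Likewise, $\max_{|y|\le1}Q(y)=\sum_k|c_k|+|e|$, and this is attained at $e/|e|$, or at $0$ if $e=0$. It remains to prove $\gamma(h)\ge Q(y)$ on $\cY$. We use three kinds of linear functionals, with bounds that will be needed again in the next subsection.

\textbf{An averaged gradient.} Fix $q_0\in(0,1)$ such that every $v_k=(w,b)$ satisfies $|b|<q_0|w|$, and let
\[
S_1=\{(w,b)\in\bS^d:|b|\le q_0|w|\},\qquad\Omega=\{(\xi',\xi_{d+1}):|\xi'|<q_0\xi_{d+1},\ 1<\xi_{d+1}<2\}.
\]
Each hyperplane $v_k^\perp$ meets $\Omega$, while $u^\perp$ does not if $u\in\bS^d\setminus S_1$. Extend $f$ to $\Omega$ by $F(\xi)=\xi_{d+1}f(\xi'/\xi_{d+1})$. Then $\sigma_u$ extends to $\sigma(u\cdot\xi)$, and $\|F\|_{L^2(\Omega)}\lesssim\|f\|$. Let $\chi$ be a smooth probability density supported in a closed ball inside $\Omega$ that misses every $v_k^\perp$. The vector $J_0(f)=-\int F\,\nabla\chi$ satisfies
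\[
|J_0(f)|\lesssim\|f\|,\qquad J_0(\ell_u)=u,\qquad J_0(\sigma_u)=P(u)u,\quad P(u)=\int_{u\cdot\xi>0}\chi .
\]
On $\bS^d$, the function $P$ is Lipschitz, $P(u)+P(-u)=1$, and $P$ is constant near each of the points $\pm v_k$.

\textbf{Jumps of the gradient.} Let $\chi_k$ be a smooth probability density on $v_k^\perp$ whose support is compact in $\Omega$ and misses $v_j^\perp$ for $j\ne k$. Let $\varphi:\bR\to[0,1]$ be smooth, even and supported in $[-1,1]$, with $\varphi(0)=1$. For small $s>0$, put $\psi_{k,s}(\xi+av_k)=\chi_k(\xi)\varphi(a/s)$, where $\xi\in v_k^\perp$ and $a\in\bR$. Define $J_{k,s}(f)=\int F\,\nabla\partial_{v_k}\psi_{k,s}$. This vector vanishes for affine $f$, and $|J_{k,s}(f)|\lesssim s^{-3/2}\|f\|$. Integrating by parts once and then integrating in $a$ gives
\[
J_{k,s}(\sigma_u)=\sgn(u\cdot v_k)\,\Theta_{k,s}(u)\,u,\qquad\Theta_{k,s}(u)=\int_{v_k^\perp}\varphi\Big(\frac{u\cdot\xi}{s\,u\cdot v_k}\Big)\chi_k(\xi)\,d\xi,
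\]
with $\Theta_{k,s}(u)=0$ if $u\cdot v_k=0$. We have $0\le\Theta_{k,s}\le1$, $\Theta_{k,s}(\pm v_k)=1$, and $\Theta_{k,s}=0$ outside $S_1$. The integrand is supported where $|u\cdot\xi|\le s$. Hence $\Theta_{k,s}(u)\lesssim s/D_k(u)$, and for small $s$ the function $\Theta_{k,s}$ vanishes on a fixed neighborhood of $\pm v_j$, $j\neq k$. Consequently, for all small $s$,
\begin{equation}\label{Theta}
\sum_k\Theta_{k,s}(u)\le\min\{1,\,C_1s/D(u)\},\qquad u\in\bS^d .
\end{equation}

\textbf{A boundary functional.} For $x\in\bB^d$, let $L_x(f)=f(x)-f(x/2)+f(-x/2)-f(-x)$. Then $L_x(\ell_u)=w\cdot x$. Also, $L_x(\sigma_u)$ equals $w\cdot x$ times the length of the set $\{a:\frac12\le|a|\le1,\ a\,w\cdot x+b>0\}$. Therefore
\begin{equation}\label{L}
\sqrt2\,|L_x(\sigma_u)|\le\max\big\{\sqrt2\min(|w\cdot x|,|b|),\ 2^{-1/2}\big\}\le1,\qquad u\in\bS^d .
\end{equation}

\textbf{Lower bound.} Take $y$ as in (\ref{y}) and $0\le t\le1/2$. Let $\bE_x$ be the uniform average over $\{x:\omega\cdot x\ge1-t,\ |x|\le1-t/2\}$; for $t=0$ this is evaluation at $\omega$. Define
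\begin{equation}\label{Lambda}
\Lambda^0=\vartheta\sqrt2\,\bE_xL_x+(1-\vartheta)\,y'\cdot J_0,\qquad\Lambda=\Lambda^0+\sum_k\alpha_k\epsilon_k\,v_k\cdot J_{k,s},
\end{equation}
where $\alpha_k=1-\max_\pm\epsilon_k\Lambda^0(\sigma_{\pm v_k})$. Then $|\Lambda^0(\sigma_u)|\le1$ on $\bS^d$, and $\Lambda(\ell_u)=y_t\cdot u$ for a vector $y_t$ with $|y_t-y|\le2t$. The larger of the two numbers $\epsilon_k\Lambda(\sigma_{\pm v_k})$ is $1$, and so the smaller is $1-|y_t\cdot v_k|$. By (\ref{canon}),
\begin{equation}\label{Lh}
\Lambda(h)=Q(y_t).
\end{equation}
Now take $t=0$ and let $s\to0$. By (\ref{Theta}), $\Lambda(\sigma_u)$ stays bounded and converges to $\Lambda^0(\sigma_u)$ at every $u$ other than the $\pm v_k$. At those points it lies in $[-1,1]$. If $h=f_\nu$, dominated convergence in $Q(y)=\int\Lambda(\sigma_u)\,d\nu$ gives $Q(y)\le|\nu|(\bS^d)$.\qed

\subsection{Proof of Theorem \ref{thm:mod}}\label{sec:pfmod}

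For types I--III we have $A(e)=|e|$, so $\gamma(h)=\sum_k|c_k|+|e|$. For type IV, let $e^*$ minimize $A$ over $z-Z$. Then $|e|\le|e^*|\le A(e^*)$. Equality throughout would give $e^*=e$ and $A(e)=|e|$, which is false. Thus
\begin{equation}\label{gap}
|e|<A(e^*)\qquad\text{for type IV.}
\end{equation}

\textbf{Proof of (2).} After rescaling $t$, it suffices to save norm $\gtrsim t$ at squared error $\lesssim t^{m+2}$.

For type IV, let $e'=(1-at)e^*+ate\in z-Z$, where $a=A(e^*)/(8A(e))$. By (\ref{gap}), $|e'|\le A(e^*)-ct$. Since $\sqrt{1+(1-t)^2}\le\sqrt2(1-t/4)$, the second entry of $A_{1-t}(e')$ in (\ref{Aq}) is at most $(1-t/4)(1+t/8)A(e^*)$. Hence $A_{1-t}(e')\le A(e^*)-ct$. In (\ref{split}), replace $\ell_{e'}$ by the network of cost $A_{1-t}(e')$ constructed above. This changes $h$ by $O(t)$ on two caps of depth $t$, whose $\mu$-measure is $O(t^m)$.

For types II and III, choose $\tau\in\cO$ and $k$ with $e\cdot v_k=0$, requiring $|\tau_k|<1$ for type III. Write $v=v_k$, $\epsilon=\epsilon_k$ and $y=e/|e|$. The pair of neurons
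\[
G_s=\sigma_{v+s\epsilon y}+\sigma_{-v+s\epsilon y}
\]
costs at most $2+s^2$. It equals $|\ell_v|+s\epsilon\ell_y$ outside the slab $|\ell_v|\le\sqrt2s$ and differs from it by $O(s)$ inside, so the squared distance between them is $O(s^3)$.

For type III, fix $a=|c_k|(1-|\tau_k|)/2$. In (\ref{split}), replace $\epsilon a(\sigma_v+\sigma_{-v})$ by $\epsilon aG_s$ and $e$ by $e-asy$. The saving is at least $as-as^2$ and the squared error is $O(s^3)$. Take $s=t$.

For type II, orient $v$ so that $\tau_k=1$, and let $a=|e|s/4$. Replace $2\epsilon a\sigma_v$ by $\epsilon aG_s$ and $e$ by $e'=e+\epsilon av-asy$. For small $s$ we have $A(e')=|e'|\le|e|-as+a^2/|e|$. The saving is at least $\frac34as-as^2\gtrsim s^2$ and the squared error is $O(a^2s^3)=O(s^5)$. Take $s=\sqrt t$.

\textbf{Proof of (1).} We prove a stronger statement, which also locates the neurons of $f$. For type IV, fix a maximizer $y$ of $Q$ on $\cY$ and a decomposition (\ref{y}). By (\ref{gap}), $|y|>1$, so $\vartheta>0$. For $u=(w,b)\in S_0$, put
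\[
\Upsilon_1=1-\frac{|b|}{|w|},\qquad\Upsilon_2=1-\frac{|w\cdot\omega|}{|w|},\qquad\Upsilon(u)=\Upsilon_1+\Upsilon_2 .
\]
Thus the kink of $\sigma_u$ cuts off a cap of depth $\Upsilon_1$, and $\Upsilon_2$ measures the angle between its axis and $\pm\omega$. For types I--III put $\Upsilon=1$. Part (1) is trivial if $\gamma(f)>\gamma(h)+1$ and $C_0\ge1$, so it follows from the next lemma.

\begin{lemma}\label{lem:loc}
There are $C_0\ge1$ and $r_0>0$ with the following property. Let $f=f_\nu$, where $|\nu|(\bS^d)=\gamma(f)\le\gamma(h)+1$ and $\|f-h\|\le r\le r_0$. Then $T=T_r(f)$ satisfies $T\ge t$, and
\[
\int_{S_0\setminus S_1}\Upsilon\,d|\nu|\lesssim T,\qquad E(s):=|\nu|\{u\in S_1:D(u)>s\}\lesssim T+rs^{-3/2}\quad(0<s\le1).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $\Psi_s=\sum_k\epsilon_kv_k\cdot J_{k,s}$ and $E_0=|\nu|(S_1)-\sum_k|c_k|$. We have $\Psi_s(h)=\sum_k|c_k|$ and $\Psi_s(\sigma_u)=\sum_k\epsilon_k|u\cdot v_k|\Theta_{k,s}(u)$. By (\ref{Theta}), for small $s$,
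\[
\sum_k|c_k|-Crs^{-3/2}\le\Psi_s(f)\le|\nu|(S_1)-\tfrac12E(2C_1s).
\]
As $E$ is nonincreasing and nonnegative, it follows that
\begin{equation}\label{tail}
E(s)\le2E_0+Crs^{-3/2}\quad(0<s\le1),\qquad E_0\ge-Cr .
\end{equation}

\textbf{Step 2.} We claim that there are $c_2,C_2>0$ such that, for every small $s_0$, with $s_1=s_0^2$, and every small $t$, some linear functional $\Lambda$ satisfies
\begin{gather}
\Lambda(h)\ge\gamma(h)-Ct,\qquad|\Lambda(g)|\le Ct^{-m/2}\|g\|,\label{C1}\\
1-|\Lambda(\sigma_u)|\ge c_2\Upsilon(u)\one_{S_0}(u)-t\qquad(u\in\bS^d\setminus S_1),\label{C2}
\end{gather}
and, for $u\in S_1$ and $\epsilon=\pm1$,
\begin{equation}\label{C3}
1-\epsilon\Lambda(\sigma_u)\ge c_2\big(1-\epsilon\Psi_{s_1}(\sigma_u)\big)-C_2\big(D(u)-t^m\big)_+\one_{\{D(u)\le s_0\}}-C_2t .
\end{equation}
Only the constant $C$ in (\ref{C1}) may depend on $s_0$.

\emph{Type IV.} Use (\ref{Lambda}) with $s=s_1$. The first bound in (\ref{C1}) follows from (\ref{Lh}). The averaging set has volume $\asymp t^{(d+1)/2}$, and $\pi\gtrsim t^\beta$ at all points where $g$ is evaluated. So the Cauchy--Schwarz inequality gives the second bound.

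Any $x,x',x''\in\bB^d$ satisfy
\begin{equation}\label{tri}
1-x\cdot x'\le2(1-x\cdot x'')+2(1-x'\cdot x''),
\end{equation}
as one sees by lifting them to unit vectors with the same pairwise inner products. For $u\in S_0$ we have $\sqrt2|b|\le1-\Upsilon_1/2$ and $\sqrt2|w|\le1+\Upsilon_1$. By (\ref{tri}), on the averaging set, $\sqrt2|w\cdot x|\le1+\Upsilon_1-\Upsilon_2/2+t$. Combine the bounds on $|b|$ and $|w\cdot x|$ with weights $3/4$ and $1/4$. Since $\Upsilon\le2$, (\ref{L}) gives $\sqrt2|L_x(\sigma_u)|\le1-\Upsilon/8+t/4$. This proves (\ref{C2}), because $\Lambda(\sigma_u)=\Lambda^0(\sigma_u)$ outside $S_1$.

On $S_1$, the bound on $|b|$ gives $|\Lambda^0(\sigma_u)|\le1-c_0$ for a constant $c_0>0$. In particular $c_0\le\alpha_k\le2$. If $D(u)>s_0$, then $|\Lambda(\sigma_u)|\le1-c_0+2C_1s_0\le1-c_0/2$ by (\ref{Theta}). If $D_k(u)\le s_0$ and $\epsilon=-\epsilon_k$, then $1-\epsilon\Lambda(\sigma_u)\ge c_0$. In both cases (\ref{C3}) holds with $c_2\le c_0/4$. Finally, let $D_k(u)\le s_0$ and $\epsilon=\epsilon_k$. The map $u\mapsto\Lambda^0(\sigma_u)$ is Lipschitz uniformly in $t$, so
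\[
1-\epsilon\Lambda(\sigma_u)\ge\alpha_k\big(1-\epsilon\Psi_{s_1}(\sigma_u)\big)-C_2D(u).
\]
This implies (\ref{C3}) because $m\ge1$.

\emph{Types I--III.} For types I and III, take $y=e/|e|$, or $y=0$ if $e=0$, and orient the $v_k$ so that $\epsilon_ky\cdot v_k\ge0$. Then $Q(y)=\gamma(h)$.

For type II, the convex set $\cO$ is a single point, and we orient the $v_k$ so that it is $(1,\dots,1)$. Then $\epsilon_ke\cdot v_k\ge0$. No nontrivial nonnegative combination of the vectors $\epsilon_kv_k$ vanishes, since it would give a second point of $\cO$. By separation, some $y''$ has $\epsilon_ky''\cdot v_k\ge2$ for all $k$. Let $y$ be the unit vector in the direction of $e/|e|+\sqrt t\,y''$. For small $t$,
\[
\epsilon_ky\cdot v_k\ge\sqrt t,\qquad Q(y)=\sum_k|c_k|+y\cdot e\ge\gamma(h)-Ct .
\]

In all three types, $|y\cdot u|\le1-c_0$ on $S_0$ for a constant $c_0>0$, because $e=0$ or $|b_e|>|w_e|$. Define
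\[
\Lambda=y\cdot J_0+\sum_k\big(\epsilon_kv_k-P(v_k)y\big)\cdot J_{k,s_1}.
\]
For $D_k(u)\le s_0$, writing $\Theta=\Theta_{k,s_1}(u)$, we have
\begin{equation}\label{near}
\Lambda(\sigma_u)=(1-\Theta)P(u)\,y\cdot u+\Theta\big(\epsilon_k|u\cdot v_k|+\one_{\{u\cdot v_k<0\}}\,y\cdot u\big).
\end{equation}
It follows that $\Lambda(h)=Q(y)$. Also $|\Lambda(g)|\le C\|g\|$, so (\ref{C1}) holds. Outside $S_1$ we have $|\Lambda(\sigma_u)|\le|y\cdot u|$, which gives (\ref{C2}). In (\ref{C3}), the case $D(u)>s_0$ is treated as for type IV. If $D_k(u)\le s_0$ and $\epsilon=-\epsilon_k$, then (\ref{near}) gives $1-\epsilon\Lambda(\sigma_u)\ge c_0$. If $D_k(u)\le s_0$ and $\epsilon=\epsilon_k$, it gives
\[
1-\epsilon\Lambda(\sigma_u)\ge c_0\big(1-\epsilon\Psi_{s_1}(\sigma_u)\big)-\big(|y|D(u)-\epsilon_ky\cdot v_k\big)_+ .
\]
The last term vanishes for type I when $s_0$ is small. It is at most $(D(u)-\sqrt t)_+$ for type II, and at most $(D(u)-t)_++t$ for type III. The claim follows.

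\textbf{Step 3.} Let $\epsilon(u)=d\nu/d|\nu|$. Since $rt^{-m/2}=t$ and $r\le t$, (\ref{C1}) and (\ref{tail}) give
\begin{gather*}
\int\big(1-\epsilon(u)\Lambda(\sigma_u)\big)\,d|\nu|=\gamma(f)-\Lambda(f)\le\gamma(f)-\gamma(h)+Ct,\\
\int_{S_1}\big(1-\epsilon(u)\Psi_{s_1}(\sigma_u)\big)\,d|\nu|=|\nu|(S_1)-\Psi_{s_1}(f)\ge(E_0)_+-Ct,\\
\int_{S_1}(D-t^m)_+\one_{\{D\le s_0\}}\,d|\nu|\le\int_{\min(t^m,s_0)}^{s_0}E(s)\,ds\le2s_0(E_0)_++Ct .
\end{gather*}
Fix $s_0$ small enough for Step 2, with $4C_2s_0\le c_2$. Integrating (\ref{C2}) and (\ref{C3}) yields
\[
\frac{c_2}2(E_0)_++c_2\int_{S_0\setminus S_1}\Upsilon\,d|\nu|\le\gamma(f)-\gamma(h)+Ct .
\]
Take $C_0=C+1$ and use (\ref{tail}) once more.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}\label{sec:pflocal}

The multiscale expansion in Step 2 is in the spirit of \citet{SX}. Step 3 uses small-ball probabilities in place of entropy numbers, a link that goes back to \citet{KL}. Let $g=f-h$, take $\nu$ and $T$ as in Lemma \ref{lem:loc}, and put $\delta_n=\log n/n$.

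\textbf{Step 1.} We sort the neurons by the location of their kinks. For each power of two $s\in[\delta_n,1]$, consider the slabs $\{|\ell_{v_k}|\le s\}$ and, for type IV, the caps $\{\pm\omega\cdot x\ge1-s\}$, all taken inside $\bB^d$. We call these regions $R$ of size $s_R=s$, and we add $\bB^d$ as a region of size one. Every region is a convex body of volume $\lesssim s_R$, and there are $O(1)$ regions of each size.

Let $\cV$ be spanned by the affine functions, the $\sigma_{v_k}$, and the products of affine functions with the indicators of the sets $\{\pm\ell_{v_k}>s\}$ and of the complements of the caps. Then $h\in\cV$ and $\dim\cV\lesssim\log n$.

Put $\Delta=D$ on $S_1$ and $\Delta=\Upsilon$ on $S_0\setminus S_1$. If $\Delta(u)>1/2$, assign $u$ to $\bB^d$. If $s/4<\Delta(u)\le s/2$, assign $u$ to a region $R$ of size $s$ as follows.
\begin{itemize}
\item For $u\in S_1$, take the slab with $D_k(u)=D(u)$. Outside it, $\ell_u$ has the sign of $\ell_{v_k}$ throughout, or the opposite sign throughout.
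\item For $u\notin S_1$, take a cap containing the cap of depth $\Upsilon_1$ cut off by the kink. It exists by (\ref{tri}).
\end{itemize}
In all cases $\sigma_u\one_{\bB^d\setminus R}\in\cV$, and $|\ell_u|\le3s_R$ on $R$; for caps the latter follows again from (\ref{tri}). Every unassigned neuron is uniformly within $O(\delta_n)$ of $\cV$. Let $U_R$ be the set assigned to $R$, and $a_R=3s_R|\nu|(U_R)$. Then
\begin{equation}\label{dec}
g\in\cV+\sum_R\int_{U_R}\sigma_u\one_R\,d\nu+O(\delta_n),\qquad a_R\lesssim T+rs_R^{-1/2},\qquad\sum_Ra_R\lesssim1,
\end{equation}
where the bound on $a_R$ comes from Lemma \ref{lem:loc}.

\textbf{Step 2.} Fix $R$, and give the affine functions the norm $\|\ell\|_R=\sup_R|\ell|$. If $\|\ell\|_R=1$, then
\begin{equation}\label{slab}
\mu\{x\in R:|\ell(x)|\le\delta\}\lesssim\delta s_R .
\end{equation}
Indeed, if $\delta\le1/2$ and the set is nonempty, then the range of $\ell$ on $R$ has length at least $1/2$. Comparing $R$ with the double cone over its largest level section shows that $\ell$ has density at most $2d$ under the uniform law on $R$.

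By volume comparison, the unit sphere of $\|\cdot\|_R$ has $2^{-i}$-nets of cardinality $\lesssim2^{id}$, uniformly in $R$. Give each point of the $i$th net a nearest parent in the preceding net. Let $i_R$ be the largest integer with $2^{-i_R}s_R\ge\delta_n$. For $\|\ell\|_R=1$, start from a nearest point of the net $i_R$ and pass to parents. This gives points $\ell^{(i)}$ with $\|\ell-\ell^{(i)}\|_R\le2^{1-i}$. With $I_i=\one_{R\cap\{\ell^{(i)}>0\}}$ and $I_{-1}=0$,
\[
\sigma(\ell)\one_R=\sum_{i=0}^{i_R}\ell\,(I_i-I_{i-1})+\big(\sigma(\ell)\one_R-\ell I_{i_R}\big).
\]
Expand $\ell-\ell^{(i)}$ in an Auerbach basis. The $i$th summand becomes a combination, with coefficients in $[-1,1]$, of $d+2$ functions from a deterministic family $\cA_{R,i}$ of cardinality $\lesssim2^{id}$. These functions are bounded by $2^{1-i}$ and supported in $\{x\in R:|\ell^{(i)}|\le2^{1-i}\}$. The final remainder obeys the same bounds with $i=i_R$.

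There are polynomially many such sets. By (\ref{slab}) and Chernoff's bound, with high probability each has $\mu_n$-measure $\lesssim2^{-i}s_R$. Thus
\begin{equation}\label{atom}
\|\phi\|_n\lesssim2^{-3i/2}s_R^{1/2}\qquad(\phi\in\cA_{R,i}).
\end{equation}
Collect the remainders and the $O(\delta_n)$ term of (\ref{dec}) in $g_2$, and put $g_1=g-g_2$. Then $\|g_2\|_{L^1(\mu_n)}\lesssim\delta_n$ and $\|g_2\|_n^2\lesssim\delta_n\le r^2$. So $|\ip\eta{g_2}|\lesssim\delta_n$, and Lemma \ref{lem:comp} gives $\|g_1\|_n\lesssim r$. Modulo $\cV$, the function $g_1$ is a combination of members of the families $\cA_{R,i}$, and the coefficients from each family have absolute sum $\lesssim a_R$.

\textbf{Step 3.} Condition on the design, and let $\Pi$ be the orthogonal projection onto $\cV^\perp$ in $L^2(\mu_n)$. Put
\[
H_R=1+Hs_R^{d/6},\qquad x_{R,i}=2^iH_R^{-1/d},\qquad b_{R,i}=\min\{x_{R,i}^2,x_{R,i}\},
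\]
and define the convex set
\[
\cK=\big\{\xi\in\bR^n:|\ip\xi{\Pi\phi}|\le b_{R,i}\|\phi\|_n/\sqrt n\ \text{ for all }R,\ i\le i_R,\ \phi\in\cA_{R,i}\big\}.
\]
Let $G$ be a standard Gaussian vector in $\bR^n$. By the inequality of \citet{Sid}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Since $-\log\bP(|G_1|\le b)\lesssim\min\{b^{-1/4},b^{-d-1}\}$,
\[
-\log\bP(G\in\cK)\lesssim\sum_RH_R\sum_i\min\{x_{R,i}^{d-1/2},x_{R,i}^{-1}\}\lesssim\sum_RH_R\lesssim H .
\]
The Euclidean distance $d_{\cK}$ to $\cK$ is convex and $1$-Lipschitz. Gaussian concentration gives $\bP(G\in\cK)\le\exp(-(\bE d_{\cK}(G))^2/2)$, so $\bE d_{\cK}(G)\lesssim\sqrt H$. In the convex order, each $\eta_i$ is dominated by $2B$ times a random sign, hence by $3BG_i$. Thus $\bE d_{\cK}(\eta/(3B))\lesssim\sqrt H$. A convex $1$-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by $a$ with probability at most $e^{-a^2/2}$ \citep[Theorem 6.10]{BLM}. Therefore, with high probability,
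\[
\eta=3B\xi+\xi',\qquad\xi\in\cK,\qquad\|\xi'\|_n\lesssim\sqrt{H/n}.
\]
Markov's inequality also gives $\|\eta-\Pi\eta\|_n^2\le H/n$ with high probability, because $\dim\cV=o(H)$. It follows that $|\ip\eta{g_1}|\lesssim r\sqrt{H/n}+|\ip\xi{\Pi g_1}|$. Finally, $\sum_i2^{-3i/2}b_{R,i}\lesssim H_R^{-3/(2d)}$, so (\ref{dec}) and (\ref{atom}) give
\[
\sqrt n\,|\ip\xi{\Pi g_1}|\lesssim\sum_R\big(Ts_R^{1/2}+r\big)H_R^{-\frac3{2d}}\lesssim TH^{-\frac3{2d}}\sum_Rs_R^{1/4}+r\log n .
\]
The last sum is bounded, $\log n\le\sqrt H$, and $\delta_n\le r\sqrt{H/n}$. This proves the theorem.\qed

\subsection{Proofs of Lemmas \ref{lem:comp} and \ref{lem:fit}}

We use two estimates of \citet[Section 5.2 and Theorem 5]{YZ}. For $0<\delta\le M$, the covering numbers satisfy
\begin{equation}\label{YZ1}
\log\mathcal N(\delta,\cF(M),\|\cdot\|_\infty)\lesssim(M/\delta)^p\log(1+M/\delta),
\end{equation}
and, for every design and fixed $B'$,
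\begin{equation}\label{YZ2}
\bE_\eta\sup\big\{|\ip\eta g|:g\in\cT_{B'}\cF(M),\ \|g\|_n\le\delta\big\}\lesssim\delta^{1-\frac p2}M^{\frac p2}\sqrt{\frac{\log(nM/\delta)}n}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
For each power of two $s\in[1/n,B']$, take an $s/4$-net of $\cT_{B'}\cF(M)$ in the uniform norm. By (\ref{YZ1}), its log-cardinality is at most $H_s=C(M/s)^p\log n$, and we may assume $H_s\ge\log n$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$, all sets $W=\{|g'|>s/2\}$ with $g'$ in these nets satisfy
\[
\mu_n(W)\le2\mu(W)+CH_s/n,\qquad\mu(W)\le2\mu_n(W)+CH_s/n .
\]
For each $g$ and $s$, one of these sets lies between $\{|g|>s\}$ and $\{|g|>s/4\}$. Hence $\mu_n(|g|>s)\le2\mu(|g|>s/4)+CH_s/n$, and the same holds with $\mu$ and $\mu_n$ exchanged. Multiply by $s^2$ and sum over $s$. Since $p<2$, we have $\sum_ss^2H_s\lesssim M^p\log n$.
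\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fit}]
Fix a smooth radial function $\psi:\bR^d\to[0,1]$, supported in the open unit ball, with $\psi(0)=1$. Let $F=\sum_{j=1}^Ja_j\psi((\cdot-x_j)/\delta)$, where $\delta\le1$, $|a_j|\le1$, and the supports are disjoint. We claim that
\begin{equation}\label{bump}
\gamma(F)\lesssim\min\{\sqrt J\,\delta^{-3/2},\ J\delta^{-1}\}.
\end{equation}
We follow the Radon transform arguments of \citet{OWSS} and \citet{MSX}. Fourier inversion gives
\[
F(x)=\int_{\bS^{d-1}}F_\omega(\omega\cdot x)\,d\omega,\qquad F_\omega(s)=c_d\int_\bR|\tau|^{d-1}\widehat F(\tau\omega)e^{i\tau s}\,d\tau .
\]
By Taylor's formula, the ridge function $F_\omega(\omega\cdot x)$ has variation norm $\lesssim\|F_\omega\|_\infty+\|F_\omega'\|_\infty+\int_{-1}^1|F_\omega''|$, which is $\lesssim\|F_\omega\|_{W^{2,2}(\bR)}$. Plancherel's theorem then gives $\gamma(F)\lesssim\|F\|_{W^{(d+3)/2,2}(\bR^d)}$. The bound $\|F\|_{W^{l,2}}\lesssim\sqrt J\delta^{d/2-l}$ is immediate for integers $l\ge0$ and extends to real $l\ge0$ by interpolation. This proves the first bound in (\ref{bump}). For a single bump, $F_\omega(s)=\psi_*((s-\omega\cdot x_j)/\delta)$ for a fixed function $\psi_*$. Both $\psi_*$ and $\psi_*'$ are bounded, and $\psi_*''$ is integrable because its Fourier transform lies in $W^{1,2}(\bR)$. So each bump costs $O(1/\delta)$, which proves the second bound.

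(1) Place $J\asymp H$ disjoint bumps $\psi_j$ of radius $\asymp H^{-1/d}$ in the ball of radius $1/2$, and let $\phi=\sum_j\sgn(\ip\eta{\psi_j})\psi_j$. By (\ref{bump}), $\gamma(\phi)\lesssim H^{1/p}$. Each centered sum $n\ip\eta{\psi_j}$ has variance $\asymp n/H$ and fourth moment $\lesssim(n/H)^2$. By H\"older's inequality, its mean absolute value is $\gtrsim\sqrt{n/H}$. Thus $\ip\eta\phi=\sum_j|\ip\eta{\psi_j}|$ has mean $\gtrsim\sqrt{H/n}$. Changing one observation changes it by at most $4B/n$, so its variance is $O(1/n)$ by the Efron--Stein inequality. Chebyshev's inequality finishes the proof.

(2) Let $\delta_i\le1$ be the largest power of two not exceeding half the distance from $X_i$ to its nearest neighbor. Then $\sum_iY_i\psi((\cdot-X_i)/\delta_i)$ interpolates the data, and its terms have disjoint supports. With high probability all $\delta_i\ge n^{-3}$. The expected number of $i$ with $\delta_i=\delta$ is $\lesssim\min\{n,n^2\delta^d\}$. By (\ref{bump}), the sum of the corresponding terms has expected norm
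\[
\lesssim\min\{n^2\delta^{d-1},\ n\delta^{(d-3)/2},\ n^{1/2}\delta^{-3/2}\}\le n^{a_d},
\]
where $a_1=2$, $a_2=4/3$, and $a_d=\frac12+\frac3{2d}$ for $d\ge3$. The exponent of $\overline M_n$ is $23/10$ for $d=1$ and $19/14$ for $d=2$, and $1+\rho_*>3/2$ for all $d$. So it always exceeds $a_d$. Sum over the $O(\log n)$ values of $\delta$ and apply Markov's inequality.
\end{proof}

\subsection{Proof of Lemma \ref{lem:large}}\label{sec:pflarge}

Suppose that a solution $\widehat f$ has $\|\cT_B\widehat f-h\|^2\le n^{-\rho}$. Put $g=\widehat f-h$ and $\bar g=\cT_{2B}g$. By (\ref{trunc}), $\|\bar g\|^2\lesssim n^{-\rho}$. Let $M'\ge1$ be the power of two with $M'\le M-\gamma(h)<2M'$, so that $\gamma(g)\lesssim M'$. There are $O(\log n)$ possible values of $M'$. Each event below depends only on $M'$ and fails with probability $O(n^{-c})$, so a union bound applies. Set
\[
q=(M')^p/n,\qquad\delta^2=\min\{1,q\}^{\rho_*}\ge n^{-\rho_*},\qquad\varepsilon=\frac{\rho-\rho_*}{2d+4}.
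\]
Take $\phi$ from Lemma \ref{lem:fit}(1) with $H=n\delta^2$. Then $\gamma(\delta\phi)\lesssim(n\delta^{2+p})^{1/p}\le M'$, so $h+c\delta\phi$ is feasible for a small constant $c$. Comparing $\widehat f$ with this function gives $2\ip\eta g-\|g\|_n^2\gtrsim\delta^2$. Since $|\eta_i|\le2B$, replacing $g$ by $\bar g$ does not decrease the left-hand side. Hence
\begin{equation}\label{gain}
\ip\eta{\bar g}\gtrsim\delta^2 .
\end{equation}

\textbf{Case 1}: $q\le n^{-\varepsilon}$. Lemma \ref{lem:comp} gives $\|\bar g\|_n^2\lesssim n^{-\rho}+q\log n\lesssim\delta^2n^{-c}$. Here $\delta^{1-p/2}\sqrt q=\delta^2$. So (\ref{YZ2}) and Markov's inequality give $\ip\eta{\bar g}\le\delta^2n^{-c'}$ for some $c'>0$, uniformly over all such $\bar g$. This contradicts (\ref{gain}).

\textbf{Case 2}: $q>n^{-\varepsilon}$, so that $\delta^2\ge n^{-\varepsilon}$. We compare $g(X_i)$ with the value of $g$ at a nearby random point. Let $a=n^{1/2-2\varepsilon}/\overline M_n$ and $X_i'=(1-2a)X_i+aU_i$, where the $U_i$ are uniform on $\bB^d$, independent of each other and of the data. Since
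\[
\big|\bar g(X_i)-\cT_{2B}\big(g(X_i)-g(X_i')\big)\big|\le2|\bar g(X_i')|,
\]
we have
\begin{equation}\label{shift}
\ip\eta{\bar g}\le\bE_U\sup_{\gamma(g')\le C\overline M_n}\frac1n\sum_{i=1}^n\eta_i\,\cT_{2B}\big(g'(X_i)-g'(X_i')\big)+4B\int|\bar g|\,\widehat\pi\,dx,
\end{equation}
where $\widehat\pi$ is the average of the conditional densities of the $X_i'$ given the data.

By symmetrization and the contraction principle \citep[Theorem 4.12]{LT}, the first term has expectation at most $C\overline M_n$ times the Rademacher complexity of the vectors $(\sigma_u(X_i)-\sigma_u(X_i'))_{i\le n}$, $u\in\bS^d$. Their entries are bounded by $3a$. An $a/n$-net of $\bS^d$ and Hoeffding's inequality bound this complexity by $Ca\sqrt{\log n/n}$. So the first term, which is nonnegative, has expectation $\lesssim n^{-2\varepsilon}\sqrt{\log n}$.

The integral in (\ref{shift}) is at most $\|\bar g\|(\int\widehat\pi^2/\pi)^{1/2}$. For $a\le1/4$ we have $1-|X_i'|\ge(1-|X_i|)/2$, which implies $\bE\widehat\pi\lesssim\pi$. Moreover $\Var\widehat\pi(x)\lesssim(na^d)^{-1}\bE\widehat\pi(x)$. Therefore
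\[
n^{-\rho}\,\bE\int\frac{\widehat\pi^2}\pi\lesssim n^{-\rho}\Big(1+\frac1{na^d}\Big)\lesssim n^{-\rho+\rho_*+2d\varepsilon}=n^{-4\varepsilon}.
\]
By Markov's inequality, the right-hand side of (\ref{shift}) is at most $n^{-3\varepsilon/2}$, except on an event of probability $O(n^{-c})$. This again contradicts (\ref{gain}).\qed

\end{document}
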